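# Energy-conserving discrete optimal control of the asymmetric rigid body: cost estimates uniform in the maneuver time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the transfer of a rigid body between two prescribed states with least integrated squared torque. Bloch, Hussein, Leok and Sanyal gave necessary conditions for a Lie group discretization of this problem. For a class of such discretizations with small step $h$, we prove that minimizers exist, derive exact necessary conditions, and bound the error in the optimal cost. The main result concerns a body with three distinct moments of inertia and an energy-conserving integrator of order $p$ with trapezoidal torques. The error in the normalized optimal cost is then $O(h^2+h^{p/7})$, uniformly over all maneuver times $T\ge1$ and all boundary states in a bounded set. For $p\ge14$ this is second order, which is sharp for these schemes. No uniqueness or second-order condition is assumed. The proof identifies the long-time limit of the normalized cost as an explicit distance on a cone. The scheme of Bloch et al., as posed, has a first-order cost error and does not converge uniformly in $T$.

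## 1. Introduction

The subject of this paper is the accuracy with which a discrete model computes the least control effort needed for an attitude maneuver of a rigid body. The attitude and the angular velocity are prescribed at both ends, and no potential acts on the body.

Bloch, Hussein, Leok and Sanyal [1] discretized this problem on $\mathsf{SO}(3)$. Their main result [1, Theorem 3.1] is a set of necessary conditions for the discrete problem. They motivate the method by spacecraft maneuvers lasting many days, and they argue that its cost converges at second order. Necessary conditions alone do not say whether the discrete minimum is close to the true one, nor how the error depends on the maneuver time $T$.

Discrete necessary conditions have since been obtained for other Lie group integrators and for constrained problems [2–5]. Recent work treats their numerical solution [6] and the local error of the integrators [7]. Convergence rates for optimal solutions are known on a fixed time interval under coercivity hypotheses [8, 9]; see also [10], and [11] for $\Gamma$-convergence of discrete Riemannian splines. These results give no uniformity in $T$. Chyba, Hairer and Vilmart [12] asked whether the long-time advantages of symplectic integrators carry over to optimal control, and observed none in their orbital and rigid body examples. We know of no earlier error bound for the present problem that holds for all $T$.

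Let $\mathcal J$ be the optimal cost, put $W=\sqrt{2T\mathcal J}$, and let $W_h$ be its discrete counterpart. For a body with distinct moments of inertia, an energy-conserving integrator of order $p$, small $h$ and bounded boundary states, we prove
$$\sup_{T=Nh\ge1}|W_h-W|\le C\,(h^2+h^{p/7}).$$
Such integrators exist for arbitrarily large $p$ [14], so second order is attained uniformly in $T$. The attitude error of the integrator may be of order one on these intervals, yet both boundary conditions are met exactly. We also determine the limit of $W$ as $T\to\infty$ and the limiting momentum and energy history of every global minimizer. For the ordinary Moser–Veselov integrator ($p=2$), second order holds uniformly in $T$ for each datum in an open set, but not uniformly over all bounded data.

Several ideas in the proof are borrowed. That averaging a minimum-energy problem yields a Riemannian metric appears in the work of Bonnard and Caillau [16] on orbital transfer; see [17] for averaging with one fast angle. The rigid body has two fast angles, with resonances accumulating at a separatrix. Removing neighborhoods of these sets is a classical device in averaging theory; see [18] and its references. The graph of level sets that we use is familiar from [19].

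We proceed as follows. Section 2 states the continuous problem and studies the free motion. Section 3 states the discrete problem and gives its necessary conditions and a first error bound. Section 4 treats long maneuvers and proves the main result, Theorem 4.1. Section 5 examines particular schemes.

## 2. Continuous-Time Results

### 2.1. Problem Formulation

Let $J$ be the inertia matrix and $A=J^{-1}=\operatorname{diag}(A_1,A_2,A_3)$, with principal axes $E_1,E_2,E_3$. Write $\hat yv=y\times v$. A state is a pair $x=(R,m)$, where $R\in\mathsf{SO}(3)$ and $m$ is the spatial angular momentum. The spatial torque $u$ has the same norm as the body torque.

**Problem 2.1.** Minimize $\frac12\|u\|^2=\frac12\int_0^T|u|^2dt$ subject to

1. the *dynamics*
$$\dot R=R\,\widehat{AR^Tm},\qquad \dot m=u,\tag{2.1}$$
2. the *boundary conditions* $x(0)=x^0$, $x(T)=x^1$.

We call $\sqrt S\|u\|$ the *length* of a maneuver of duration $S$. It bounds $\|u\|_1=\int|u|\,dt$. The least length is $W=\sqrt{2T\mathcal J}$, and $W\ge|m^1-m^0|$.

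Throughout, $|m^0|,|m^1|\le K$. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $A$, $K$ and the integrator.

### 2.2. The Free Motion and the Limiting Distance

For the rest of this section let $A_1>A_2>A_3$. For $m\ne0$ put
$$\rho=|m|,\quad n=m/\rho,\quad \gamma=R^Tn,\quad e=\gamma\cdot A\gamma,\quad z=\rho\nabla e=2R(A\gamma-e\gamma),$$
where $\nabla$ is the gradient in $m$ at fixed $R$. The free flow $\varphi_t$ preserves $m$ and $e$. Write its generator as $\rho X$. Then $X\gamma=\gamma\times A\gamma$ and $|z|=2|X\gamma|$.

On the sphere, $e$ has six nondegenerate critical points $\pm E_i$. The separatrix $e=A_2$ consists of four half great circles joining $\pm E_2$. Its complement consists of four discs filled with periodic orbits. Collapsing each connected component of each level set gives a tree $\Gamma$ with one center and four edges. Let $\sigma\in\Gamma$ be the image of $\gamma$. We give the edges the arclength, also denoted $\sigma$,
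$$d\sigma=|de|/\sqrt g,\qquad g=\text{the time average of }|z|^2\text{ on the orbit}.$$
By (2.4) below, the edges have finite length.

Let $\mathcal C$ be the Euclidean cone over $S^2\times\Gamma$, with line element $|dm|^2+\rho^2d\sigma^2$. A state $x$ determines a point $[x]=(\rho,n,\sigma)$ of $\mathcal C$, and states at rest go to the apex. Let $\ell_1$ be the angle between $n^0$ and $n^1$, let $\ell_2$ be the distance from $\sigma^0$ to $\sigma^1$, and put $\Theta=(\ell_1^2+\ell_2^2)^{1/2}$. The distance $d$ from $[x^0]$ to $[x^1]$ is given by
$$d^2=(\rho^0)^2+(\rho^1)^2-2\rho^0\rho^1\cos\min(\Theta,\pi).\tag{2.2}$$
The shortest path is unique. It consists of radial segments if $\Theta\ge\pi$ or an endpoint is the apex. Otherwise it is a straight segment in the flat sector over the unique shortest path in $S^2\times\Gamma$ [20, Chapter I.5].

### 2.3. Angle Variables and Correctors

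The functions in this subsection are homogeneous of degree zero in $m$. We work on $\{\rho=1\}$ and write $D$ for the derivative there. We treat the disc around $E_3$; the others differ by relabeling and signs.

Put $a_i=|A_i-A_3|$ and $\lambda=|e-A_3|/a_2=\sin^2\mu$, with $0<\mu<\pi/2$. Write
$$\gamma_1=\sqrt{\lambda a_2/a_1}\cos\vartheta,\quad \gamma_2=\sqrt\lambda\sin\vartheta,\quad \gamma_3^2=1-\lambda+\lambda(1-a_2/a_1)\cos^2\vartheta .$$
Let $\psi$ be the azimuth of $RE_3$ about $n$, measured in a smooth local frame of $n^\perp$. From (2.1),
$$X\vartheta=\sqrt{a_1a_2}\,\gamma_3,\qquad X\psi=\frac{A_1\gamma_1^2+A_2\gamma_2^2}{\gamma_1^2+\gamma_2^2}=:q(\vartheta)>0 .$$
Define
$$t_1=\int_0^\vartheta\frac{d\vartheta'}{\sqrt{a_1a_2}\,\gamma_3},\qquad t_2=\int_0^\vartheta\frac{q\,d\vartheta'}{\sqrt{a_1a_2}\,\gamma_3}.$$
Their values at $\vartheta=2\pi$ are the period $\mathcal P$ of $\gamma$ and the angle $\Delta$ through which the body turns about $n$ in one period. Under the free flow, the angles $\theta_1=2\pi t_1/\mathcal P$ and $\theta_2=\psi-t_2+\Delta t_1/\mathcal P$ rotate with frequencies
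$$\nu=\rho\,(2\pi,\Delta)/\mathcal P.$$
Since $\gamma_3^2\asymp1-\lambda+\cos^2\vartheta$ and $\partial_\lambda\gamma_3^{-1}\asymp\gamma_3^{-3}$, we have
$$\mathcal P\asymp\Delta\asymp\log\frac2{1-\lambda},\qquad \mathcal P_\mu\asymp\Delta_\mu\asymp\tan\mu .\tag{2.3}$$

Put $r=\min(\mu,\pi/2-\mu)$. The size of $z$ is comparable to the distance from $\gamma$ to the critical points. Hence $|z|\gtrsim r$. Also $|X^jz|\lesssim|z|$, because $X^jz$ is smooth and vanishes on steady rotations. There are two regimes.

*Near a leaf* ($\mu\le\pi/4$), the derivative $D\varphi_t$ is bounded for $0\le t\le\mathcal P$. Moreover $|z|\asymp r$, $g\asymp r^2$, $|Dg|\lesssim r$ and $|D\theta_i|\lesssim1/r$.

*Near the center* ($\mu\ge\pi/4$), the derivatives of $t_1$ and $t_2$, and hence of $\theta_i$, are $O(r^{-2})$. Differentiating $t_1(\lambda,\vartheta(t))=t_1(\lambda,\vartheta(0))+t$ gives $|D\vartheta(t)|\lesssim\gamma_3(t)r^{-2}$ for $0\le t\le\mathcal P$. The formula for $\gamma_3^2$ and the constancy of $\psi-t_2$ then give $|D\varphi_t|\lesssim r^{-2}$. Thus $|Dg|\lesssim r^{-2}$. Finally $\mathcal Pg=2\oint|z|\,|d\gamma|\asymp1$.

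Orient each edge by increasing $\mu$. In both regimes,
$$\sigma_\mu\asymp\sqrt{\mathcal P}\cos\mu,\qquad r\lesssim\sigma_\mu\lesssim1,\qquad |\nabla\mu|\asymp|D\mu|\asymp|z|/r\gtrsim1 .\tag{2.4}$$

Let $\Sigma\subset\Gamma$ consist of the five vertices and the resonant points, where $\Delta\in2\pi\mathbb Z$. Let $s\le r$ be the distance to $\Sigma$ measured by $|d\mu|$. By (2.3), the set $\{s<\delta\}$ has $O(\log\frac1\delta)$ components and total $\mu$-length $O(\delta\log\frac1\delta)$. Also by (2.3),
$$|\exp(i\Delta)-1|\gtrsim s\tan\mu .\tag{2.5}$$

Put $w=\rho\nabla\sigma=\pm z/\sqrt g$, $f_1=|w|^2-1$ and $f_2=w$. Identify $n^\perp$ with $\mathbb C$, so that $w\circ\varphi_{\mathcal P}=\exp(i\Delta)w$. Off $\Sigma$, define
$$\chi_1=\frac1{\mathcal P}\int_0^{\mathcal P}t\,f_1\circ\varphi_t\,dt,\qquad \chi_2=\frac1{\exp(i\Delta)-1}\int_0^{\mathcal P}f_2\circ\varphi_t\,dt .$$
Since $f_1$ has mean zero, $X\chi_i=f_i$ for both $i$.

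**Lemma 2.1.** *Fix $j\ge0$ and let $\delta\le1/2$. On $\{s\ge\delta\}$, up to factors $C\log^C(1/\delta)$,*
$$|X^jf_i|\le1,\qquad |DX^jf_i|+|D\theta_i|+|\chi_i|(1+|D\mu|)\le\delta^{-2},\qquad |D\chi_i|\le\delta^{-3}.$$

*Proof.* We suppress logarithms. For $0\le t\le\mathcal P$, the function $(X^jw)\circ\varphi_t=\pm(X^jz)\circ\varphi_t/\sqrt g$ is bounded. Its derivative is $O(r^{-1})$ near a leaf and $O(r^{-2})$ near the center. This gives all the bounds except those on $\chi_2$.

Near a leaf, (2.5) gives $|\chi_2|\lesssim(rs)^{-1}$ and $|D\chi_2|\lesssim r^{-1}(rs)^{-1}+r(rs)^{-2}$, while $|D\mu|\lesssim1$. Near the center it gives $|\chi_2|\lesssim r/s$ and $|D\chi_2|\lesssim r^{-2}(r/s)^2$, while $|D\mu|\lesssim1/r$. ∎

## 3. Discrete-Time Results

### 3.1. Problem Formulation

In this section the moments of inertia need not be distinct. The free flow has the form $\varphi_t(R,m)=(RF_{\rm ex}(tR^Tm),m)$. A *step map of order* $p\ge1$ is a smooth map $F$ from a ball about $0\in\mathbb R^3$ to $\mathsf{SO}(3)$ with $F(y)-F_{\rm ex}(y)=O(|y|^{p+1})$. It defines the integrator
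$$\Phi(R,m)=(RF(hR^Tm),m).$$
It *conserves energy* if $y\mapsto F(y)^Ty$ preserves $y\cdot Ay$. Here are the main examples.

- The scheme of [1] has $F(y)=\exp\hat\xi$, where $\exp(\hat\xi)J\xi=y$. It has order one and does not conserve energy in general.
- The Moser–Veselov variational integrator [13], used for optimal control in [2], is defined by $FJ_d-J_dF^T=\hat y$, with $J_d=\frac12(\operatorname{tr}J)I-J$. It has order two, is symplectic, and conserves energy.
- Its preprocessed versions [14] conserve energy and have arbitrarily high order. The map $F_{\rm ex}$ can also be computed directly [15].

Let $T=Nh$, $h_0=h_N=h/2$, and $h_k=h$ otherwise.

**Problem 3.1.** Minimize $\frac12\|u\|^2=\frac12\sum_{k=0}^Nh_k|u_k|^2$ subject to

1. the *discrete dynamics* for $x_k^\pm=(R_k,m_k^\pm)$,
$$m_k^+=m_k^-+h_ku_k,\qquad x_{k+1}^-=\Phi(x_k^+),\tag{3.1}$$
2. the *boundary conditions* $x_0^-=x^0$, $x_N^+=x^1$.

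For a variational integrator, (3.1) is the discrete Lagrange–d'Alembert principle with trapezoidal virtual work. We call $h_ku_k$ a *kick*, and write $W_h$ for the least length $\sqrt T\|u\|$.

A maneuver can be split at a node by halving the kick there, which preserves the total cost. Two maneuvers can be joined by adding their half kicks. By convexity this does not increase the total cost.

### 3.2. Necessary Conditions and a First Error Bound

**The adjoint equations.** Suppose that $m$ stays bounded and $h$ is small. Define the matrix $\mathsf D(y)$ by $\delta F\,F^{-1}=(\mathsf D(y)\delta y)^\wedge$, and put
$$B_k=R_k\mathsf D(hR_k^Tm_k^+)R_k^T=R_kAR_k^T+O(h).$$
Variations $\delta R_k=\hat\xi_kR_k$ satisfy $\xi_{k+1}=\xi_k+hB_k(\delta m_k^++m_k^+\times\xi_k)$. The adjoint recursion is
$$v_{k+1}-v_k=-hB_k^T\pi_{k+1},\qquad \pi_{k+1}-\pi_k=h\,m_k^+\times B_k^T\pi_{k+1}.\tag{3.2}$$
For fixed $x^0$, its solutions satisfy $\pi_N\cdot\xi_N+v_N\cdot\delta m_N^+=\sum h_kv_k\cdot\delta u_k$.

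Since $B_k$ is invertible, $v\equiv0$ forces $\pi\equiv0$. The endpoint map is therefore a submersion, and every minimizer has $u=v$ for some solution of (3.2). By (3.1) and (3.2), $\pi_k+m_k^+\times u_k$ is then a constant vector $c$. Thus
$$u_{k+1}-u_k=-hB_k^T\,(c-m_k^+\times u_{k+1}),\qquad 0\le k<N.\tag{3.3}$$
The same argument in continuous time gives $\dot u=-RAR^T\pi$ and $\dot\pi=m\times RAR^T\pi$.

**Correction of the endpoint.** Let $1\le T\le4$, with bounded data and bounded $\|u\|$. In (3.2) all the $|\pi_k|$ are comparable, and
$$|B_k^T\pi_{k+1}-B_0^T\pi_1|\lesssim(k+1)h|\pi_1|.$$
On a fixed initial interval, one component of $v$ therefore decreases at a rate $\gtrsim|\pi_1|$. It follows that
$$\max_k(|\pi_k|+|v_k|)\lesssim\|v\|.\tag{3.4}$$
So the differential of the endpoint map has a right inverse bounded independently of $h$. Its second differential is bounded by Gronwall's inequality. The inverse function theorem gives the following property. Like (3.4), it also holds in continuous time, by the same proof.

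> **(P)** A control that misses the target by a sufficiently small distance $\kappa$ can be changed by $O(\kappa)$ in norm so that it hits the target.

**Comparison for $1\le T\le4$.** Let $u$ be continuous and linear between nodes, with $|u|+|\dot u|\le U\lesssim1$. Compare one step of (2.1) with a half kick, followed by $\varphi_h$, followed by a half kick. The momenta agree, and Taylor expansion shows that the attitudes agree through order $h^2$. The difference is smooth in $(h,x,u,\dot u)$ and vanishes when $u=\dot u=0$, so it is $O(h^3U)$. Hence the endpoints of (2.1) and (3.1) differ by $O(h^2U+h^p)$.

Every smooth attitude curve is a trajectory of (2.1). So Problem 2.1 has feasible controls of bounded norm, and it has a minimizer by weak compactness. By the adjoint equations and (3.4), this minimizer satisfies $\|u\|_{C^2}\lesssim\|u\|$. Sampling it and applying (P) gives a feasible discrete control of norm at most
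$$(1+Ch^2)\|u\|+Ch^p .\tag{3.5}$$
In particular a discrete minimizer exists.

Conversely, by (3.2) and (3.4), the linear interpolant of a discrete minimizer $u$ has $U\lesssim\|u\|$. Its $L^2$ norm is at most $\|u\|$. Thus (P) gives a feasible continuous control obeying (3.5).

**Arbitrary $T$.** For $T>4$, divide the interval into three comparable parts. In the first, bring the body to rest by a constant torque along $-m^0$. Construct the last part in the same way, backward from $x^1$. The middle part is a rest-to-rest transfer of some duration $S\ge1$. Obtain it by rescaling one of duration $1$ and step $h/S$, which divides the length by $S$.

This shows that $W,W_h\lesssim1$. Competing maneuvers have $|m|\le K+\|u\|_1\lesssim1$, so they stay inside the domain of $\Phi$, and minimizers exist.

Finally, split a minimizer of either problem into blocks with durations in $[1,4]$. Apply (3.5) on each block, join the results, and use Minkowski's inequality. We have proved the following.

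**Theorem 3.1.** *Let $F$ have order $p$. There are $\bar h,C>0$ such that, for all $h\le\bar h$, $T=Nh\ge1$ and $|m^0|,|m^1|\le K$, Problem 3.1 has a minimizer. Every minimizer satisfies (3.3) for some $c\in\mathbb R^3$. Moreover $W,W_h\le C$ and*
$$|W_h-W|\le C(h^2W+h^pT).\tag{3.6}$$
*For $F=F_{\rm ex}$ the term $h^pT$ is absent.*

**Remark 3.1.** Problem 3.2 of [1] is the recursion (3.1) on the nodes $1,\dots,N-1$, with all weights equal to $h$. The derivation of (3.3) does not depend on the weights, so it also applies there. The conditions in [1] are derived from $\delta\exp(h\Omega)=h\exp(h\Omega)\delta\Omega$, which neglects the commutators of $\Omega$ and $\delta\Omega$. Equation (3.3) is exact, as are the conditions of the same kind in [2–5].

## 4. Long Maneuvers and Uniform Convergence

From now on $A_1>A_2>A_3$. In this section $F$ conserves energy. We shall compare $W_h$ with $d$. Put
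$$\eta=T^{-1}+h^p,\qquad \epsilon=\eta^{2/11}.$$
Since $W_h$ and $d$ are bounded, we may assume that $\epsilon$ is small. We write $a\lessapprox b$, or $a=O^*(b)$, for $|a|\le Cb\log^C(1/\epsilon)$.

A *scale* is a pair $(\rho_*,\delta)$ with
$$\rho_*\delta=\epsilon,\qquad \rho_*\lesssim1,\qquad \delta\le\delta_0,$$
where $\delta_0$ is a small constant. Both entries are $\gtrsim\epsilon$. A *cutoff* is a Lipschitz function $\zeta$ on $\Gamma$ that vanishes on $\{s\le\delta\}$ and satisfies $|\zeta|\le1$ and $|\zeta_\mu|\lesssim1/\delta$.

### 4.1. Averaging Along Discrete Trajectories

The map $\gamma\mapsto F(h\rho\gamma)^T\gamma$ preserves $e$ and is $C^1$-close to the identity. So it fixes the critical points and preserves each disc and each separatrix arc. In particular,
$$[\Phi(x)]=[x].\tag{4.1}$$
Its difference from $\gamma+h\rho X\gamma$ is $O(h^2\rho^2)$ in $C^1$ and vanishes at the critical points. Hence
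$$F(h\rho\gamma)^T\gamma=\gamma+h\rho X\gamma+O(h^2\rho^2|X\gamma|).\tag{4.2}$$

We spread the $k$th kick uniformly over an interval $I_k$ of length $h_k$, on which we set $R=R_k$. This defines $x(t)$ for all $t$, and $[x(t)]$ is continuous by (4.1).

**Lemma 4.1.** *Fix a scale and a cutoff $\zeta$. Along any discrete trajectory of duration $S$ with $\rho_*\le\rho(t)\lesssim1$, for any real sequence $(a_k)$ and $i=1,2$,*
$$\sum h_ka_k(\zeta f_i)(x_k^-)\lessapprox\rho_*\epsilon^{-3}\Big[\epsilon\sum|a_{k+1}-a_k|+(\epsilon+\|u\|_1+Sh^p)\max|a_k|\Big].$$

*Proof.* Let $c_j$ be the Taylor coefficients of $t/(\exp t-1)$, and put
$$G=\sum_{j=0}^{p}c_j(h\rho X)^j(\zeta\chi_i/\rho).$$
Since $X\zeta=0$, Taylor's formula gives $G\circ\varphi_h-G=h\zeta f_i+O^*(h^{p+1})$. By Lemma 2.1, $G\lessapprox\rho_*^{-1}\delta^{-2}=\rho_*\epsilon^{-2}$, and its Lipschitz constant is $\lessapprox\rho_*^{-2}\delta^{-3}=\rho_*\epsilon^{-3}$. Therefore
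$$h(\zeta f_i)(x_k^-)=G(x_{k+1}^-)-G(x_k^-)+O^*\big(\rho_*\epsilon^{-3}(h_k|u_k|+h^{p+1})\big).$$
Multiply by $a_k$ and sum by parts. The two end weights contribute $O^*(\max|a_k|)$, which is within the bound. ∎

### 4.2. The Lower Bound

Take a minimizer and put $\rho_*=\min\rho(t)$. If $\rho_*<\epsilon/\delta_0$, then
$$W_h\ge\|u\|_1\ge\rho^0+\rho^1-2\rho_*\ge d-O(\epsilon).$$
If $\Theta=0$, then $W_h\ge|\rho^1-\rho^0|=d$. Otherwise we use the scale $(\rho_*,\epsilon/\rho_*)$ and build a test function from two pieces.

Let $U_1(n)$ be the distance from $n^0$, flattened within $O(\delta)$ of $\pm n^0$ so that its gradient has norm at most one and its Hessian is $O(1/\delta)$.

Let $U_2(\sigma)$ be the integral from $\sigma^0$, with respect to arclength, of a nonnegative cutoff supported in the segment $[\sigma^0,\sigma^1]$. Choose this cutoff equal to one on the segment except within $\mu$-distance $2\delta$ of $\Sigma$ and of the endpoints.

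Then $U=(\ell_1U_1+\ell_2U_2)/\Theta$ satisfies
$$U(x^1)-U(x^0)\ge\Theta-O^*(\delta).$$
We have $\rho\nabla U=a(n)+\zeta w\perp n$, where $\zeta$ is a cutoff and $|a|^2+\zeta^2\le1$. Thus
$$|\nabla U|^2\le\rho^{-2}\big(1+\zeta^2f_1+2a\cdot\zeta f_2\big).$$

The coefficients $\rho^{-2}$ and $\rho^{-2}a$ are bounded by $\rho_*^{-2}$. Their variation along the trajectory is $O(\rho_*^{-2}\epsilon^{-1})$. By Lemma 4.1, the last two terms sum to
$$O^*\big(\rho_*^{-1}\epsilon^{-3}(1+Th^p)\big)=O^*(\delta\epsilon^{3/2}T).$$
Replacing the sums by integrals over the $I_k$ costs only $O^*(\rho_*^{-1}\epsilon^{-2})$, by Lemma 2.1. With $V=\int\rho^{-2}dt\gtrsim T$, we obtain $\int|\nabla U|^2dt\le(1+\delta)V$.

By (4.1), $U$ changes only during kicks. Let $u_\perp$ be the component of $\dot m$ perpendicular to $n$. The Cauchy–Schwarz inequality gives
$$\Theta-O^*(\delta)\le\int\nabla U\cdot u_\perp\,dt\le\sqrt{(1+\delta)V}\,\|u_\perp\|.$$
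So $\Theta'=\min(\Theta,\sqrt V\|u_\perp\|)$ satisfies $\Theta-\Theta'\lessapprox\delta$.

Consider the path in $\mathcal C$ with radius $\rho(t)$ that moves along a shortest path in $S^2\times\Gamma$ at speed $\Theta'/(V\rho^2)$. The integral of its squared speed is $\|\dot\rho\|^2+\Theta'^2/V\le\|u\|^2$, so its length is at most $W_h$. Insert an arc of angle $\Theta-\Theta'$ at a time when $\rho=\rho_*$. The resulting path joins $[x^0]$ to $[x^1]$. In all cases, therefore,
$$d\le W_h+O^*(\epsilon).\tag{4.3}$$

### 4.3. The Upper Bound

We first follow curves in $\mathcal C$ that avoid $\Sigma$. We then show that nearby points of $\mathcal C$ can be joined cheaply, whatever the attitudes. All durations are multiples of $h$. Over one edge we use the coordinates $y=(m,\sigma)$ and the norm $|y|_*=|m|+\rho_*|\sigma|$.

**Lemma 4.2.** *Fix a scale. Let $\bar y=(\bar m,\bar\sigma)$ be a curve on $[0,S]$ with $2\rho_*\le|\bar m|\le4\rho_*$ and $s(\bar\sigma)\ge3\delta$. Suppose that the supremum and total variation of its velocity are $O(L/S)$, where $L\lesssim1$ and $(L+\epsilon)T\lessapprox S$. From any state over $\bar y(0)$ there is a maneuver with $|y-\bar y|_*\le\epsilon^2L$ throughout, of length at most*
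$$\Big(S\int_0^S\big(|\dot{\bar m}|^2+|\bar m|^2\dot{\bar\sigma}^2\big)dt\Big)^{1/2}+\epsilon L .$$
*It depends continuously on $\bar y$.*

*Proof.* Let $\alpha_k$ and $\beta_k$ be the means of $\dot{\bar m}$ and $\dot{\bar\sigma}$ on $I_k$. Let $\zeta$ be a cutoff equal to one on $\{s\ge2\delta\}$. With $\rho_k=|m_k^-|$, use the feedback
$$u_k=\alpha_k+\rho_k\beta_k(\zeta w)(x_k^-).$$
We argue up to the first exit from the region $\rho_*\le\rho\le5\rho_*$, $s\ge2\delta$. There $|u_k|\lessapprox L/S$.

Across $I_k$, the errors $m-\bar m$ and $\rho_*(\sigma-\bar\sigma)$ change by
$$h_k\rho_k\beta_kf_2\qquad\text{and}\qquad h_k\rho_*\big(\beta_kf_1+\alpha_k\cdot f_2/\rho_k\big)+O^*(\rho_*\epsilon^{-2}h_k^2|u_k|^2).$$
The coefficients of $h_kf_i$ are $O(L/S)$, with variation $\lessapprox(1+L/\rho_*)L/S$. Lemma 4.1 bounds all partial sums by
$$O^*\big(\rho_*\epsilon^{-3}(\epsilon+L+Sh^p)L/S\big)=O^*(\rho_*\epsilon^{5/2}L).$$
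The Taylor remainders and the motion within one $I_k$ are smaller. Thus $|m-\bar m|=o(\rho_*)$ and $|\sigma-\bar\sigma|=o(\delta^2)$. Since $\sigma_\mu\gtrsim\delta$ in the region, no exit occurs.

For the length, expand
$$|u_k|^2=|\alpha_k|^2+\rho_k^2\beta_k^2+\rho_k^2\beta_k^2f_1+2\rho_k\beta_k\,\alpha_k\cdot f_2 .$$
By Lemma 4.1, the last two terms contribute $O^*(\epsilon^{5/2}L^2/S)$ to $\|u\|^2$. For the first two, use Jensen's inequality and $\rho_k/|\bar m|=1+O^*(\epsilon^{5/2})$ on $I_k$. ∎

**Lemma 4.3.** *Let $x,x'$ be bounded states with*
$$|m-m'|+\min(\rho,\rho')\operatorname{dist}_\mu(\sigma,\sigma')\lessapprox\epsilon,$$
*where the second term is zero if either state is at rest. If $S\gtrsim\epsilon T$, a maneuver of duration $S$ and length $O^*(\epsilon)$ takes $x$ exactly to $x'$.*

*Proof.* We use a bounded number of stages, each of duration comparable to $S$ and length $O^*(\epsilon)$. Choose the scale with $3\rho_*=\max(\min(\rho,\rho'),3\epsilon/\delta_0)$. The bound on the size of $\{s<4\delta\}$ provides a point $\sigma_*$ with $s(\sigma_*)\ge4\delta$ at $\mu$-distance $O^*(\delta)$ from $\sigma$ and $\sigma'$. If $\delta=\delta_0$, any point with $s\ge4\delta$ will do.

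*Step 1: reaching $\rho=3\rho_*$ and $\sigma=\sigma_*$.* Kicks along $n$ adjust $\rho$ without changing $n$ or $\sigma$. From rest, any direction may be used.

Next use kicks that keep $\rho$ fixed and move $\gamma$ along gradient lines of $e$, with increments of $\mu$ proportional to $h_k$. By (2.4) and (4.1), they traverse an interval of an edge with a maneuver of length $\lesssim\rho$ times the $\mu$-length of the interval.

To leave the center along a prescribed edge, we first bring $\gamma$ to $\pm E_2$, from which a gradient line enters each of the four discs. Let $\iota\in[0,\pi]$ be arclength on the separatrix arc containing $\gamma$, oriented by the flow. By (4.2), a free step increases $\iota$ by an amount $\gtrsim h\rho\sin\iota$. Add kicks that increase $\iota$ by $h_k\epsilon/S$, stopping at $\pi$. The saddle is reached in time $O(\rho^{-1}\log(\rho S/\epsilon))$. This is $o(S)$, because $\rho S\gtrsim\epsilon^2T\ge\epsilon^{-3}$.

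Apply the same construction backward in time from $x'$. This is possible because $\Phi^{-1}$ satisfies (4.1), and (4.2) with $X$ reversed. We may now assume that both states have $\rho=3\rho_*$ and $\sigma=\sigma_*$, and that $|m-m'|\lessapprox\epsilon$.

*Step 2: approaching $y'=(m',\sigma_*)$.* Apply Lemma 4.2 to the great circle arc from $m$ to $m'$. Then apply it three times to the segment from the current point to $y'$. This gives $|y-y'|_*\le\epsilon^7$.

*Step 3: matching all six coordinates.* A star denotes a value at $\sigma_*$. Put $b_0=\delta^3/\Delta_\sigma(\sigma_*)$ and $L=\rho_*b_0$. By (2.3) and (2.4), $\delta^5\lesssim b_0\lesssim\delta^2$, so $\epsilon^7\le\epsilon L$. For $|\sigma-\sigma_*|\le2b_0$ we have $s\ge3\delta$ and
$$\Delta_\sigma\asymp\mathcal P_\sigma\asymp\delta^3/b_0 .\tag{4.4}$$

Take parameters $\xi\in[-\epsilon L,\epsilon L]^4$, $|b|\le b_0$ and $|a|\le\epsilon$, where $\xi$ is a displacement in the coordinates $(m,\rho_*\sigma)$. Use two stages of equal duration $S'$.

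- In the first, follow the polygon from $y$ to $(m',\sigma_*+b)$ to $y'+\xi$ by Lemma 4.2, spending comparable times on its two sides.
- In the second, use radial kicks to change $\rho$ linearly by $a$ and then linearly back.

The final point is $y'+\xi+O(\epsilon^2L)$. So each of its four errors has opposite signs on the corresponding faces of the parameter box.

Let $\omega=(\omega_1,\omega_2)$ be the total lifted increment of $(\theta_1,\theta_2)$. By Lemma 2.1, each free step adds $h\nu+O^*(\delta^{-2}\rho_*h^{p+1})$. The kicks of the first stage add $O^*(\delta^{-2}L/\rho_*)=O^*(1)$ in total, and radial kicks add nothing. Put $Z=\rho_*S'\delta^3/\mathcal P_*$. Since $\epsilon^{-3/2}\lessapprox Z$ and $\delta^{-5}h^p\lesssim\epsilon^{1/2}$,
$$\omega=\sum h\,\nu(x_k^+)+O^*(\epsilon^{1/2}Z).$$
Apart from the radial excursion, $|\rho-3\rho_*|\lesssim\epsilon L\lesssim\rho_*\delta^3$. Using (4.4), we find
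$$G_1:=\omega_1-\frac{12\pi\rho_*S'}{\mathcal P_*}=\frac{\pi aS'}{\mathcal P_*}+O(Z),$$
$$G_2:=\omega_2-\frac{\Delta_*}{2\pi}\omega_1=\sum h\rho\,\frac{\Delta-\Delta_*}{\mathcal P}+o(Z).$$

On the faces $a=\pm\epsilon$, the main term of $G_1$ is $\pm\pi Z/\delta^2$. So $\pm G_1\ge Z$ if $\delta_0$ is small. On the faces $b=\pm b_0$, the quantity $\pm(\sigma-\sigma_*)$ exceeds $b_0/3$ for a fixed fraction of the time and always exceeds $-C\epsilon b_0$. So $\pm G_2\gtrsim Z$ by (4.4).

The angles of $x'$ have a lift for which the required values of $G_1$ and $G_2$ lie in $[-\pi,\pi]$. Since $Z$ is large, all six errors have opposite signs on the corresponding opposite faces. They are continuous in the parameters, so they have a common zero by the Poincaré–Miranda theorem. ∎

Now take the shortest path from $[x^0]$ to $[x^1]$. The radius is convex along it. Discard the part where $\rho\le2\epsilon/\delta_0$, and cut the rest into $O^*(1)$ arcs, each with $2\rho_*\le\rho\le4\rho_*$ for some scale.

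On each arc, $\sigma$ moves monotonically along a segment of $\Gamma$. Cut the arc into $O^*(1)$ pieces, each lying over $\{s\ge3\delta\}$ or over the closure of one component of $\{s<3\delta\}$. In the second case, replace $\sigma$ by a constant boundary point of that component, where $s=3\delta$. This does not increase the speed. It moves the endpoints by $O^*(\epsilon)$ in the sense of Lemma 4.3.

Let $L_j$ be the original lengths of the pieces, so that $\sum L_j\le d$. With respect to the original arclength, the second derivative of a piece is $O(1/\rho_*)$, and $L_j\lesssim\rho_*$. Its linear reparametrization therefore satisfies the velocity hypothesis of Lemma 4.2. Follow each piece by that lemma, starting from any state over its initial point. Fill all gaps, including those at $x^0$ and $x^1$, by Lemma 4.3.

This gives $O^*(1)$ maneuvers with length bounds $L_j'\ge\epsilon$, where $\sum L'_j\le d+O^*(\epsilon)$. Assign them the durations $S_j=TL_j'/\sum_iL_i'$, rounded to the grid so that they sum to $T$. These durations satisfy the hypotheses of both lemmas, and rounding changes them by a relative amount $o(\epsilon)$. Joining the maneuvers gives
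$$W_h\le\Big(T\sum L_j'^2/S_j\Big)^{1/2}\le d+O^*(\epsilon).\tag{4.5}$$

### 4.4. The Uniform Estimate

Since $2/11>1/6$, the bounds (4.3) and (4.5) give $|W_h-d|\lesssim\eta^{1/6}$. Letting $h\to0$ at fixed $T$ and using Theorem 3.1 gives $|W-d|\lesssim T^{-1/6}$.

If $T\ge h^{-6p/7}$, these two bounds yield $|W_h-W|\lesssim h^{p/7}$. If $T\le h^{-6p/7}$, then $h^pT\le h^{p/7}$ and we use (3.6). This proves our main result.

**Theorem 4.1.** *Suppose that the three moments of inertia are distinct and that $F$ is an energy-conserving step map of order $p$. For every $K$ there are $\bar h,C>0$ such that, for all $h\le\bar h$, all $T=Nh\ge1$ and all boundary states with $|m^0|,|m^1|\le K$, the conclusions of Theorem 3.1 hold and*
$$|W_h-W|\le C\,(h^2+h^{p/7}).$$
*Moreover, with $d$ given by (2.2),*
$$|W-d|\le CT^{-1/6},\qquad |W_h-d|\le C\,(T^{-1}+h^p)^{1/6}.$$

**Remark 4.1.** For $p\ge14$, the two optimal costs differ by at most $Ch^2/T$. If $m^0\ne m^1$, this is a relative error $O(h^2)$ for every $T\ge1$. For a body with equal moments, $F_{\rm ex}$ is elementary, and Theorem 3.1 already gives this conclusion for that step map.

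**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, let $\bar y:[0,1]\to\mathcal C$ be the constant-speed shortest path from $[x^0]$ to $[x^1]$. As $T^{-1}+h\to0$,*
$$\sup_t\operatorname{dist}\big([x(t)],\bar y(t/T)\big)\to0,$$
*uniformly over bounded data and over all global minimizers of Problem 2.1 or 3.1.*

*Proof.* Split a minimizer at a time $t$, which is a node in the discrete case. This restriction is harmless because each kick is $O(T^{-1/2})$. Pass to a subsequence along which the data converge, $t/T\to\tau$ and $[x(t)]\to y$. We may also assume that $\sqrt T$ times the norms of the two parts of $u$ tend to $a$ and $b$. Then $a^2+b^2=d^2$.

Extend each part by free motion of duration about $\kappa T$, apply Theorem 4.1, and let $\kappa\to0$. The distances from $y$ to the two endpoints are at most $a\sqrt\tau$ and $b\sqrt{1-\tau}$. Hence
$$d\le a\sqrt\tau+b\sqrt{1-\tau}\le d .$$
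Equality forces these distances to be $\tau d$ and $(1-\tau)d$. Any limit of $\bar y(t/T)$ has the same property. By uniqueness of shortest paths, it equals $y$. ∎

## 5. Results for Particular Schemes

### 5.1. Sharpness, and the Scheme of Bloch et al.

Consider a rest-to-rest rotation through an angle $\alpha\in(0,\pi)$ about $E_1$, with $F=F_{\rm ex}$. One step turns the body by at most $hA_1|m_k^+|$. The numbers $\upsilon_k=(|m_k^+|-|m_k^-|)/h_k$ satisfy $|\upsilon_k|\le|u_k|$ and $\sum h_k\upsilon_k=0$. Summation by parts gives
$$\alpha/A_1\le\sum h_k\upsilon_k(T/2-kh)\le\|u\|\Big(\sum h_k(T/2-kh)^2\Big)^{1/2}.$$
Equality holds for a torque along the rotation axis that is linear in $k$.

The same argument applies in continuous time. It also applies to Problem 3.2 of [1], whose least length we denote by $W_h^{[1]}$. Evaluating the sums gives
$$W=\frac{\sqrt{12}\,\alpha}{A_1T},\qquad W_h=\frac{\sqrt{12}\,\alpha}{A_1\sqrt{T^2+2h^2}},\qquad W_h^{[1]}=\frac{\sqrt{12}\,\alpha}{A_1\sqrt{(T-h)(T-2h)}} .$$
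At $T=1$, property (P) shows that replacing $F_{\rm ex}$ by a map of order $p$ changes $W_h$ by $O(h^p)$.

Next, run the scheme of [1] with zero torque. Its body momenta satisfy $M_{k-1}=\exp(h\widehat{AM_k})M_k$. The vector $Y_k=M_{k-1}-M_k$ is perpendicular to $AM_k$, so
$$M_{k-1}\cdot AM_{k-1}-M_k\cdot AM_k=Y_k\cdot AY_k .$$
Thus the energy decreases and $M_k\times AM_k\to0$. If initially $\rho=1$ and $A_3<e<A_2$, then $e\to A_3$. Take the ends of this discrete trajectory as boundary data. Then $W_h^{[1]}=0$. By Theorem 4.1, $\liminf_{T\to\infty}W$ is bounded below by a positive number independent of $h$. We obtain the following.

**Proposition 5.1.** *Let the moments of inertia be distinct. For $p\ge3$, the term $h^2$ in Theorem 4.1 cannot be replaced by $o(h^2)$ in any bound of the form $|W_h-W|=o(h^2)$: the example above has error of exact order $h^2$. For Problem 3.2 of [1], as posed there, it has error of exact order $h$. The supremum of $|W_h^{[1]}-W|$ over $T$ and over data with $|m^0|,|m^1|\le1$ does not tend to zero with $h$.*

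### 5.2. The Moser–Veselov Scheme

For the Moser–Veselov map, Theorem 4.1 gives uniform convergence of order $2/7$. We first show that order two does not hold uniformly over the data.

By [14], one step agrees up to $O(h^5)$ with the exact flow for the inverse inertia $(1-h^2s_3)A-h^2d_3I$. Here $s_3$ and $d_3$ are constants of the motion, and for $\rho=1$,
$$d_3=(e\operatorname{tr}J-2)/(12\det J).$$
This is bounded away from zero near $\gamma=E_1$. The term $s_3$ rescales time, and the term $d_3$ adds a rotation about $n$.

Fix a large $T$. Choose $x^0$ near $\gamma=E_1$, with $\rho=1$ and $\mu=T^{-1/2}$, and let $x^1=\Phi^N(x^0)$. Then $W_h=0$, and $W=O(h^2)$ as $h\to0$. The continuous minimizer therefore stays $O(h^2)$-close to the free motion. Along it, the lifted angle $\Xi=\theta_2-\Delta(\sigma^0)\theta_1/2\pi$ must change by $-h^2d_3T+O(h^4)$.

The estimates near a leaf give $|\dot\Xi|\lesssim\mu\|u\|_1+|u|/\mu$, with a constant independent of $T$. So the change in $\Xi$ is $O(W\sqrt T)$, and
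$$\liminf_{h\to0}h^{-2}|W_h-W|\gtrsim\sqrt T .$$
Thus $p=2$ is not enough for a second-order bound in Theorem 4.1. It is enough on an open set of boundary data, with constants depending on the data.

**Theorem 5.1.** *Let the moments of inertia be distinct and let $F$ be the Moser–Veselov map. Suppose that $m^0,m^1\ne0$, that $\sigma^0$ and $\sigma^1$ are interior points of the same edge, that $\Theta<\pi$, and that $\Delta(\sigma^0),\Delta(\sigma^1)\notin\pi\mathbb Z$. There are $\bar h,C>0$, depending on the boundary states, such that*
$$|W_h^2-W^2|\le Ch^2\qquad\text{for all }h\le\bar h,\ T=Nh\ge1 .$$

*Proof.* By (3.6) we may take $T$ large. By Corollary 4.1, minimizers with data near $(x^0,x^1)$ stay in a compact part of a region with coordinates $(y,\theta)=(m,\sigma,\theta_1,\theta_2)$.

*Step 1: a conjugacy.* The idea of conjugating the integrator is that of effective order, invoked in [1]. The map $\Phi$ is symplectic and conserves energy, so it commutes with the free flow. It is therefore a translation on each torus $y=\text{const}$ with irrational frequency ratio. These tori are dense by (2.3), so it is a translation on all of them.

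Write the translation as $h\nu_h$. By equivariance, $\nu_h$ depends only on $(\rho,\sigma)$, and $\nu_h=\nu+O(h^2)$ in $C^2$. By (2.3), $(\rho,\sigma)\mapsto\nu$ is a diffeomorphism onto its image. Let $\Psi$ act on $(\rho,\sigma)$ by $\nu^{-1}\circ\nu_h$ and fix $n$ and $\theta$. Then $\Psi=\mathrm{id}+O(h^2)$ in $C^2$, and $\Psi\circ\Phi=\varphi_h\circ\Psi$.

On a block with duration in $[1,4]$, let $\mathcal E$ and $\mathcal E_{\rm ex}$ be the discrete endpoint maps for $F$ and $F_{\rm ex}$. For small $u$, the difference $\Psi\mathcal E(x,u)-\mathcal E_{\rm ex}(\Psi x,u)$ has $u$-derivative $O(h^2)$, and it vanishes at $u=0$. So it is $O(h^2\|u\|)$.

Minimizers have norm $O(T^{-1/2})$, so we can apply (P) block by block in both directions. Together with Theorem 3.1 for $F_{\rm ex}$, this gives
$$W_h(x^0,x^1)=(1+O(h^2))\,W(\Psi x^0,\Psi x^1).$$
It remains to show that $W^2$ is Lipschitz near $(x^0,x^1)$, uniformly in $T$.

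*Step 2: the costate at the endpoints.* Let $\Lambda=(P,Q)$ be the costate of a continuous minimizer, dual to $(y,\theta)$. Applying (3.4) on blocks gives
$$\sup|\Lambda|^2+\int_0^T|\Lambda|^2dt\lesssim1/T.$$
The Pontryagin Hamiltonian is $\nu\cdot Q+\mathcal K$, where $\mathcal K=\frac12|u|^2$ is a quadratic form in $\Lambda$. Shifting $\theta_2$ rotates $R$ about $n$. Hence the coefficients of $\mathcal K$ are trigonometric polynomials of degree at most two in $\theta_2$.

Since $|y(t)-y(0)|\lesssim\sqrt{t/T}$, the angle $\Delta$ stays away from $\pi\mathbb Z$ on an interval $[0,c_1T]$. There the divisors $2\pi j+l\Delta$, with $|l|\le2$ and $(j,l)\ne0$, are bounded away from zero. So $\nu\cdot\partial_\theta Y=\partial_\theta\mathcal K$ has a smooth solution $Y$ that is quadratic in $\Lambda$.

Put $\tilde Q=Q+Y$ and $\mathcal N=|P|+|\tilde Q|^{1/2}$. Then $|Q|\lesssim\mathcal N^2$, and Hamilton's equations give
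$$\dot P=-\nu_y^T\tilde Q+O(|P|^2+\mathcal N^4),\qquad \frac{d\tilde Q}{dt}=O(\mathcal N^3),$$
where $\nu_y^T$ is injective.

We claim that $\mathcal N_0=\mathcal N(0)\lesssim1/T$. We may assume $\mathcal N_0>1/(c_1T)$. For a small constant $c$, we have $\mathcal N\le2\mathcal N_0$ on $[0,c/\mathcal N_0]$. Suppose that $|P|<c^2\mathcal N_0$ throughout this interval. Then $|\tilde Q(0)|\ge\mathcal N_0^2/2$ and
$$\dot P=-(\nu_y^T\tilde Q)(0)+O(c\mathcal N_0^2).$$
So $P$ changes by an amount $\gtrsim c\mathcal N_0$, which is a contradiction for small $c$.

Thus $|P|\ge c^2\mathcal N_0$ somewhere in the interval. Since $|\dot P|\lesssim\mathcal N_0^2$ there, we get $\mathcal N_0\lesssim\int|P|^2dt\lesssim1/T$. The same argument applies at $t=T$.

For fixed $T$, the optimal cost $\mathcal J$ is locally Lipschitz in the data, by (P). By the adjoint identity, its upper directional derivatives are bounded by the endpoint costates, which are $O(1/T)$. Hence $W^2=2T\mathcal J$ is Lipschitz uniformly in $T$. ∎

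## 6. Conclusion

We have given exact necessary conditions for a class of Lie group discretizations of the minimum-effort problem, together with existence of minimizers and error bounds for the global minimum. For an asymmetric body and bounded boundary states, conserving both momentum and energy makes the normalized cost converge uniformly over all $T\ge1$. Integrators of order at least $14$ give the sharp order two. Long optimal maneuvers follow shortest paths in an explicit cone.

We do not claim that the exponents $1/6$ and $p/7$ are optimal. The least order that guarantees a uniform second-order bound lies between $3$ and $14$, and we have not determined it. We also leave open whether Theorem 5.1 extends to maneuvers that cross the separatrix or pass through rest.
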